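# Sharp Variance Bounds for Likelihood Ratio and Infinitesimal Perturbation Analysis Estimators of European and Asian Call Deltas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui, Liu and Wang bounded from below the ratio between the variances of the Likelihood Ratio (LR) and Infinitesimal Perturbation Analysis (IPA) estimators of a call's Delta, for returns that do not depend on the initial price. Their bound involves the exercise probability $p$ and the relative mean excess $\delta$. We find the best such bound in closed form and show that exponential Lévy models approach it. We then study the usual first-return LR estimator for an arithmetic Asian call with $m\ge2$ dates, assuming i.i.d. log returns with a locally absolutely continuous density and a square-integrable submartingale price. For $p\le 1/2$, we determine its smallest variance over models with $\delta\le3$, up to absolute constants. For large $m$, the best variance ratio guaranteed by $m$ and $p$ alone is exactly $4$ when $p$ exceeds a large multiple of $1/(m^5\log m)$. It is close to $1$ when $p$ is below a small multiple.

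**Keywords:** Stochastic Gradient, Infinitesimal Perturbation Analysis, Likelihood Ratio, Variance Lower Bound, Asian Option

## 1. Introduction

Hedging an option requires its Delta, the derivative of its price with respect to the initial asset price. When the price is computed by simulation, there are two standard unbiased estimators of Delta. Infinitesimal perturbation analysis (IPA) differentiates the payoff along the simulated path. The likelihood ratio (LR) method multiplies the payoff by a score. Numerical experience strongly favors IPA when both apply; see [1, 2] for finance and [3] for other applications.

Several results explain this experience. Cui et al. [4] give a sufficient condition, involving log-concavity, for IPA to have the smaller variance. Xu et al. [5] treat Gaussian noise with quadratic objectives. The closest work to ours is that of Cui, Liu and Wang [6], whose Proposition 4 needs no assumption on the shape of the density. For a call with exercise probability $p$ and relative mean excess $\delta$, it bounds the ratio of the LR variance to the IPA variance below by

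$$
\min\left\{4,\ 1+\frac{3\delta^2+2\delta}{(1-p)(1+\delta)^2}\right\}. \tag{1}
$$

They apply it to European and arithmetic Asian calls in exponential Lévy and stochastic volatility models.

This leaves open whether (1) is optimal, and whether the number $m$ of monitoring dates should enter. In the Black-Scholes model, the variance of the LR weight is known to diverge as the first time step shrinks [2, 7]. For general i.i.d. returns, Stam's inequality [8] shows that the Fisher information of one return is at least $m$ times that of their sum. This does not settle the matter, because the payoff could vanish where the score is large.

We answer both questions. First, we replace (1) by the optimal bound. Second, for i.i.d. returns and a submartingale price, we prove a lower bound on the variance of the first-return LR estimator for Asian calls with $\delta\le3$. For $p\le1/2$, we construct Lévy models that match it up to an absolute constant. Together, these results show that for large $m$ the guaranteed variance ratio passes from nearly $1$ to exactly $4$ at $p\asymp 1/(m^5\log m)$.

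The proofs use three classical ideas: the Cramér-Rao argument, the projection property of scores (see, e.g., [9]), and a counting version of the sprinkling method from percolation theory [10].

Section 2 gives the optimal general bound, Section 3 treats Asian options, and Section 4 concludes. The proofs are in the Appendix.

## 2. General Results

Normalize the strike to $1$ and write the underlying of the call as $A=e^{\xi}B$, where $B>0$ is independent of $\xi$ and $\mathbb E[A^2]<\infty$. The initial price enters $A$ as a multiplicative factor. Assume that $\xi$ has a locally absolutely continuous density $f$, with score $\psi=-f'/f$. Put

$$
Y=(A-1)^+,\qquad \mathcal E=\{A>1\},\qquad p=\mathbb P(\mathcal E)\in(0,1),\qquad \delta=\mathbb E[Y\mid\mathcal E].
$$

Up to a common deterministic factor, the IPA and LR estimators are

$$
I=A\,\mathbb 1_{\mathcal E}\qquad\text{and}\qquad L=Y\psi(\xi).
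$$

A constant $B$ gives the estimators in Proposition 4 of [6]. We set $\mathrm{Var}(L)=\infty$ if $\mathbb E[L^2]=\infty$. The first lemma below is the basis of our lower bounds, and the second is the basis of our examples.

**Lemma 1.** *If $\mathbb E[L^2]<\infty$, then $\mathbb E[L]=\mathbb E[I]$ and $\mathbb E[LY]=2\mathbb E[IY]$. Moreover, with $D:=\mathbb E[Y^2(\psi(\xi)-2)^2]$,*

$$
\mathrm{Var}(L)-4\mathrm{Var}(I)=D-4p+3(\mathbb E[I])^2. \tag{2}
$$

Call an integrable random variable $\tilde\psi$ a *randomized score* of $\xi$ if $\mathbb E[\tilde\psi\,\varphi(\xi)]=\mathbb E[\varphi'(\xi)]$ for all $\varphi\in C_c^\infty(\mathbb R)$.

**Lemma 2.** *A randomized score satisfies $\mathbb E[\tilde\psi\mid\xi]=\psi(\xi)$. If $(\xi,\tilde\psi)$ is independent of $B$, then $\mathbb E[L^2]\le\mathbb E[Y^2\tilde\psi^2]$.*

The optimal bound depends on $p$ and $\delta$ through a single number. Define

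$$
\kappa=\frac{\delta}{(1+\delta)(1-p)},\qquad
R(\kappa)=\begin{cases}1+2\kappa\left(2-\kappa+\sqrt{(1-\kappa)(3-\kappa)}\right),&\kappa<3/4,\\ 4,&\kappa\ge3/4.\end{cases}
$$

**Proposition 1.** *We have $\mathrm{Var}(L)\ge R(\kappa)\mathrm{Var}(I)$, with strict inequality if $\kappa\ge3/4$. Conversely, for every $p\in(0,1)$ and $\delta>0$, there is a sequence of European calls in exponential Lévy martingale models with smooth densities along which the exercise probability tends to $p$, the mean excess tends to $\delta$, and the variance ratio tends to $R(\kappa)$.*

The bound (1) is at most $\min\{4,1+3\kappa\}$, whereas $R(\kappa)\ge\min\{4,1+4\kappa\}$. The improvement is therefore strict whenever (1) is below $4$. For example, at $p=1/2$ and $\delta=1/5$, the bound (1) equals $31/18$ and the optimal bound equals $3$. Also, $\delta\ge3$ now guarantees the factor $4$ for every $p$.

## 3. On Asian Options' Delta Estimators

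A *model with $m$ dates* consists of an initial price $S_0>0$ and i.i.d. log returns $\xi_1,\dots,\xi_m$ with a locally absolutely continuous density, such that $\mathbb E[e^{\xi_1}]\ge1$ and $\mathbb E[e^{2\xi_1}]<\infty$. We call it a *Lévy model* if $\xi_1$ is infinitely divisible and $\mathbb E[e^{\xi_1}]=1$. Set

$$
S_j=S_0e^{\xi_1+\dots+\xi_j},\qquad A=\frac1m\sum_{j=1}^mS_j,\qquad L=Y\psi(\xi_1).
$$

This is the setting of Section 2 with $\xi=\xi_1$. The estimator $L$ comes from the joint density of the path. It is the usual LR estimator for Asian options [1, 2], since the density of $A$ is rarely available.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Define

$$
\Psi_1=\frac{m}{\log(e/p)},\qquad \Psi_2=pm^5\log\left(e+\frac1{pm^4}\right),\qquad \Psi=\min\{\Psi_1,\Psi_2\}.
$$

Both $\Psi_1$ and $\Psi_2$ increase with $p$. They arise from the following two constructions.

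**Lemma 3.** *Let $m\ge2$ and $0<p\le1/2$. Each bound below holds along a family of Lévy models with $m$ dates and exercise probability $p$, in which $\delta\to0$ and $\mathrm{Var}(I)\to p(1-p)$.*

*(i) Black-Scholes models give $\lim\mathbb E[L^2]\le Cp(1+\Psi_1)$.*

*(ii) If $p\le m^{-4}$ and $\varepsilon>0$, suitable jump diffusions give $\lim\mathbb E[L^2]\le p(1+\varepsilon+C_\varepsilon\Psi_2)$, where $C_\varepsilon$ depends only on $\varepsilon$.*

Our main result says that no model with $\delta\le3$ beats the better of these constructions by more than a constant factor.

**Proposition 2.** *Every model with $m$ dates and $\delta\le3$ satisfies*

$$
\mathrm{Var}(L)\ge4\mathrm{Var}(I)+p\,(c\Psi-5). \tag{3}
$$

*For $m\ge2$ and $p\le1/2$, the infimum of $\mathrm{Var}(L)$ over such models with exercise probability $p$ lies between $cp(1+\Psi)$ and $Cp(1+\Psi)$. The same is true of the infimum over Lévy models with $\delta\le3$.*

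For instance, if $\mathbb E[A^2\mid\mathcal E]\le16$, then $\delta\le3$ and $\mathrm{Var}(I)\le16p$. For fixed $p$, the variance ratio then grows at least linearly in $m$, even if the return distribution changes with $m$.

Now drop the restriction on $\delta$. Let $\rho_m(p)$ be the infimum of $\mathrm{Var}(L)/\mathrm{Var}(I)$ over all models with $m$ dates and exercise probability $p$.

**Proposition 3.** *(i) There are absolute constants $C_0$ and $m_0$ such that, if $m\ge m_0$ and $p\ge C_0/(m^5\log m)$, then $\mathrm{Var}(L)>4\mathrm{Var}(I)$ in every model, and $\rho_m(p)=4$.*

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $m\ge2$ and $p\le c_\varepsilon/(m^5\log m)$, then $1\le\rho_m(p)\le1+\varepsilon$.*

*Both statements remain true if the infimum is restricted to Lévy models.*

The exponent five can be understood informally as follows. To keep the ratio near $1$, exercise should be caused by a jump in the first period. Measure returns in units of one period's diffusion noise, so that the average fluctuates on the scale $\sqrt m$. Delaying a jump of size $k$ by one period changes the average by only $k/m$. To make later jumps ineffective, $k$ must be of order at least $m^{3/2}\sqrt{\log m}$. But two jumps occur with probability of order $(mp)^2$, and then $L^2$ is of order $k^2$. This contribution is small compared with $p$ only if $pm^5\log m$ is small.

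In the examples for Proposition 3(ii), $\psi(\xi_1)$ is a randomized score of $\log A$. By Lemma 2, the LR estimator based on the density of $A$ has no larger variance than $L$. So the universal constant $1$ in the Asian comparison of [6] cannot be raised for any $m\ge2$, with either estimator. In contrast, Propositions 2 and 3(i) concern only the first-return estimator, without variance reduction.

## 4. Conclusion and Future Work

We have found the optimal form of the variance comparison of [6] for calls. For the first-return estimator in the models of Section 3, we have also located the exercise probability at which the guaranteed advantage of IPA changes from $1$ to $4$. The constants in Section 3 are not optimized, and our proof gives a large $m_0$. Useful numerical constants for moderate $m$, and the behavior of $\rho_m(p)$ inside the critical window, remain open.

## Appendix

When proving lower bounds, we may assume that $\mathbb E[L^2]<\infty$.

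**Proof of Lemma 1.** Condition on $B$ and let $y(x)=(Be^x-1)^+$. For $k=1,2$ and almost every value of $B$, the function $y^kf$ is locally absolutely continuous and integrable. Its derivative $ky^{k-1}y'f-y^k\psi f$ is integrable by the Cauchy-Schwarz inequality, and so integrates to zero. This gives the first two identities. Since $I=Y+\mathbb 1_{\mathcal E}$,

$$
D=\mathbb E[L^2]-8\mathbb E[IY]+4\mathbb E[Y^2]=\mathbb E[L^2]-4\mathbb E[I^2]+4p,
$$

and (2) follows. $\square$

**Proof of Lemma 2.** Integration by parts gives $\mathbb E[\varphi'(\xi)]=\mathbb E[\psi(\xi)\varphi(\xi)]$ for all $\varphi\in C_c^\infty(\mathbb R)$. This identifies the conditional expectation. The second claim is Jensen's inequality given $(\xi,B)$. $\square$

**Proof of Proposition 1.** Given $\mathcal E$, both estimators have mean $1+\delta$. Put

$$
v=\mathrm{Var}(Y\mid\mathcal E)=\mathrm{Var}(I\mid\mathcal E)>0,\qquad b=2+\delta(1+\delta)/v.
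$$

Lemma 1 gives $\mathrm{Cov}(L,Y\mid\mathcal E)=2v+\delta(1+\delta)=bv$. Hence $\mathrm{Var}(L\mid\mathcal E)\ge b^2v$. Both estimators vanish outside $\mathcal E$, so

$$
\frac{\mathrm{Var}(L)}{\mathrm{Var}(I)}\ge\frac{b^2v+(1-p)(1+\delta)^2}{v+(1-p)(1+\delta)^2}=\frac{\kappa b^2+b-2}{\kappa+b-2}=:F(b).
$$

With $y=\kappa+b-2>\kappa$, we have

$$
F(b)=4+\frac{(b-2)(\kappa(b+2)-3)}{y}=1+2\kappa(2-\kappa)+\kappa\left(y+\frac{(1-\kappa)(3-\kappa)}{y}\right).
$$

If $\kappa\ge3/4$, the first form shows that $F>4$ and that $F(b)\to4$ as $b\downarrow2$. If $\kappa<3/4$, the second form is minimized at $y=\sqrt{(1-\kappa)(3-\kappa)}>\kappa$. Thus $\inf_{b>2}F(b)=R(\kappa)$, which proves the lower bound.

For the converse, fix $b>2$ and put $\alpha=\delta(b-1)$. Let $\Xi$ have density proportional to $e^{-bx}(1-e^{-x})^{\alpha-1}$ on $(0,\infty)$. This law is infinitely divisible, by the classical identity

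$$
\mathbb E[e^{-t\Xi}]=\frac{\Gamma(b+t)\Gamma(b+\alpha)}{\Gamma(b)\Gamma(b+\alpha+t)}=\exp\int_0^\infty(e^{-tx}-1)\frac{e^{-bx}(1-e^{-\alpha x})}{x(1-e^{-x})}\,dx.
$$

The variable $W=e^\Xi-1$ has a beta prime law, with mean $\delta$ and variance $\delta(1+\delta)/(b-2)$. On $(0,\infty)$, the score of $\Xi$ is $\psi_0(x)=b-(\alpha-1)/(e^x-1)$. Therefore $W\psi_0(\Xi)=bW+1-\alpha$.

Take a standard normal $N$ and a Poisson variable $\nu$ with mean $\log(1/p)$, with $\Xi,N,\nu$ independent. For $0<\sigma\le1$, set

$$
\log A=\Xi+\sigma N-\nu/\sigma,\qquad S_0=\mathbb E[A],\qquad \xi=\log(A/S_0).
$$

Then $\xi$ is infinitely divisible with a smooth density, and $\mathbb E[e^\xi]=1$. Let $\chi(x)=\min\{1,(x/\sigma-1)^+\}$. Integration by parts in $\Xi$ and in $N$ shows that

$$
\tilde\psi=\chi(\Xi)\psi_0(\Xi)-\chi'(\Xi)+(1-\chi(\Xi))N/\sigma
$$

is a randomized score of $\xi$. We have

$$
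|\tilde\psi|\le C_{\alpha,b}(1+|N|)\left(1+\frac1{\max\{\Xi,\sigma\}}\right),\qquad Y\le\max\{\Xi,\sigma\}(1+|N|)e^{\Xi+|N|}.
$$

Since $b>2$, dominated convergence gives the following limits in $L^2$ as $\sigma\downarrow0$:

$$
\mathbb 1_{\mathcal E}\to\mathbb 1_{\{\nu=0\}},\qquad I\to(1+W)\mathbb 1_{\{\nu=0\}},\qquad Y\tilde\psi\to(bW+1-\alpha)\mathbb 1_{\{\nu=0\}}.
$$

The exercise probability and the mean excess therefore converge to $p$ and $\delta$. By Lemmas 1 and 2, the upper limit of the variance ratio is at most $F(b)$. A diagonal choice of $b$ and $\sigma$, together with the lower bound and the continuity of $R$, finishes the proof. $\square$

**Proof of Lemma 3.** We first reduce to a linear problem. Let $\zeta_1,\dots,\zeta_m$ be i.i.d., each the sum of a standard normal $N_j$ and an independent compound Poisson variable with bounded jumps. The score $\psi_\zeta(\zeta_1)=\mathbb E[N_1\mid\zeta_1]$ has all moments. Put $a_j=(m-j+1)/m$, and suppose that $X=\sum_ja_j\zeta_j-k$ satisfies $\mathbb P(X>0)=p$.

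Take $\xi_j=\sigma\zeta_j-\log\mathbb E[e^{\sigma\zeta_1}]$. Then $A=S_0(1+\sigma X_\sigma)$, where $X_\sigma\to\sum_ja_j(\zeta_j-\mathbb E[\zeta_j])$ in $L^4$ as $\sigma\downarrow0$. Choose $k_\sigma$ with $\mathbb P(X_\sigma>k_\sigma)=p$, and let $S_0=1/(1+\sigma k_\sigma)$. This is a Lévy model with exercise probability $p$.

The limit of $X_\sigma$ has a positive density, so $k_\sigma$ converges to its corresponding quantile and $Y/\sigma\to X^+$ in $L^4$. Hence $\delta\to0$, $\mathrm{Var}(I)\to p(1-p)$, and

$$
\mathbb E[L^2]\to v_0:=\mathbb E[(X^+)^2\psi_\zeta(\zeta_1)^2].
$$

It remains to bound $v_0$. Write $Z=\sum_ja_jN_j$, a centered normal variable with variance $s_m^2\le m$.

*(i)* Take $\zeta_j=N_j$, $N=Z/s_m$ and $k=s_my$, where $y\ge0$ satisfies $\mathbb P(N>y)=p$. Since $\mathbb E[N_1^2\mid N]\le1+N^2/s_m^2$,

$$
v_0\le\mathbb E[((N-y)^+)^2(m+N^2)].
$$

Standard Gaussian tail estimates give $\mathbb E[((N-y)^+)^i]\le Cp(1+y)^{-i}$ for $i=2,4$, and $\log(e/p)\le C(1+y)^2$. Thus $v_0\le Cp(1+\Psi_1)$.

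*(ii)* By dilation, choose $\varphi\in C_c^\infty(-\infty,0)$ with $\int\varphi^2=1$ and $4\int\varphi'^2\le\varepsilon/2$. Let $\log T$ have density $\varphi^2$. Then $t_0\le T\le1$ for some $t_0>0$ depending only on $\varepsilon$. The score $\psi_T$ of $T$ satisfies

$$
\mathbb E[T^2\psi_T(T)^2]=\int(\varphi-2\varphi')^2\le1+\varepsilon/2.
$$

For a constant $\omega\ge8$ to be chosen, put

$$
z=pm^4\le1,\qquad s=\sqrt{\omega\log(e+1/z)},\qquad \tau=s\sqrt m,\qquad k=2m\tau.
$$

Note that $e^{-s^2/4}\le z$ and $e^{-m^2s^2}\le m^{-4}z^2=pz$. Let

$$
\zeta_j=N_j+\sum_{i=1}^{\nu_j}(k+\tau T_{ji}),
$$

where the $\nu_j$ are Poisson with mean $\lambda$, the $T_{ji}$ are copies of $T$, and all these variables are independent.

At $\lambda=0$, we have $\mathbb P(X>0)\le e^{-2m^2s^2}\le p$. For every $\lambda$, the event that there is exactly one jump and that it occurs in period $1$ gives

$$
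\mathbb P(X>0)\ge\lambda e^{-m\lambda}\Phi(st_0), \tag{4}
$$

where $\Phi$ is the standard normal distribution function. At $\lambda=6p$, the right side is at least $3e^{-3/4}p>p$. By continuity, we can fix $\lambda\le6p$ with $\mathbb P(X>0)=p$.

A randomized score of $\zeta_1$ is $\tilde\psi=N_1$ on $\{\nu_1=0\}$ and $\tilde\psi=\psi_T(T_{11})/\tau$ otherwise. As in Lemma 2, $v_0\le\mathbb E[(X^+)^2\tilde\psi^2]$. The Cauchy-Schwarz inequality gives

$$
\mathbb E[((Z-y\sqrt m)^+)^2N_1^2]\le Cme^{-y^2/4},\qquad y\ge0.
$$

We split $\mathbb E[(X^+)^2\tilde\psi^2]$ into four cases, according to the jumps. Let $\nu=\sum_j\nu_j$.

- If there is no jump, the contribution is at most $Cme^{-m^2s^2}\le Cpmz$.
- If there is one jump, in period $j\ge2$, then $X\le Z-(2j-3)\tau$. The sum of these contributions over $j$ is at most $C\lambda me^{-s^2/4}\le Cpmz$.
- If $\nu\ge2$, we use $X^+\le|Z|+2k\nu$ and $\mathbb E[\nu^2;\nu\ge2]\le2(m\lambda)^2$. The contribution is at most $C_\varepsilon k^2(m\lambda)^2\le C_\varepsilon pmzs^2$.
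- If there is one jump, in period $1$, then $X=\tau T_{11}+Z$. By (4), the contribution is at most $p(1+\varepsilon/2)(1+(st_0)^{-2})/\Phi(st_0)$.

Choose $\omega$, depending only on $\varepsilon$, so that the last quantity is at most $p(1+\varepsilon)$. Since $mzs^2=\omega\Psi_2$, adding the four bounds proves the claim. $\square$

**Proof of Proposition 2.** We show that $D\ge cp\Psi$ when $m$ exceeds a large absolute constant and $p\ge m^{-6}$. By (2), this gives (3) in that range. Outside that range, $\Psi$ is bounded by an absolute constant, and (3) follows from $D\ge0$ after decreasing $c$.

For $0<\beta<1$, let $Q(\beta)=\inf\{x:\mathbb P(\xi_1>x)\le\beta\}$, so that $\mathbb P(\xi_1>Q(\beta))=\beta$. Put

$$
a=Q(1/2),\qquad u(\beta)=Q(\beta)-a,\qquad \ell=u(1/4)>0.
$$

Let $V=\log A-(\xi_1-a)$ be the value that $\log A$ takes when the first return is replaced by its median. It is a convex function of $\eta=(\xi_2,\dots,\xi_m)$, with partial derivatives

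$$
w_j=\frac{\sum_{i\ge j}S_i}{\sum_{i\ge1}S_i},\qquad 2\le j\le m.
$$

These decrease with $j$. Each $w_j$ is nondecreasing in every coordinate of $\eta$, because

$$
\frac{w_j}{1-w_j}=\frac{\sum_{i\ge j}S_i/S_{j-1}}{\sum_{1\le i<j}S_i/S_{j-1}}
$$

has a nondecreasing numerator and a nonincreasing denominator.

*Step 1: early returns have nearly full weight.* For $i\le m/2$, the submartingale property gives $\mathbb E[A\mid\xi_1,\dots,\xi_i]\ge S_i/2$. By Jensen's inequality, $\mathbb E[(S_i/2-1)^+]\le p\delta\le3p$. Therefore $\mathbb E[S_i\mathbb 1_{\mathcal E}]\le8p$. On $\mathcal E$ we have $1-w_j\le m^{-1}\sum_{1\le i<j}S_i$, so

$$
\mathbb E[(1-w_j)\mathbb 1_{\mathcal E}]\le8p(j-1)/m,\qquad j\le m/2.
$$

Let $n=\lfloor m/800\rfloor$ and

$$
\mathcal G=\{w_{n+1}\ge0.9,\ \ 1-w_{17}\le1280/m\}.
$$

This event depends only on $\eta$, and it is preserved when coordinates are raised. Markov's inequality gives $\mathbb P(\mathcal E\cap\mathcal G)\ge0.8p$. Define

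$$
H(t)=\mathbb P(\mathcal G,\ V>t),\qquad h(\beta)=H(-u(\beta)).
$$

The variable $\xi_1-a$ is independent of $\eta$ and has the law of $u(\beta)$ for uniform $\beta$. Hence

$$
\int_0^1h(\beta)\,d\beta\ge0.8p. \tag{5}
$$

*Step 2: raising a few returns.* Fix $\beta\le1/4$. Call a coordinate in $J=\{2,\dots,n+1\}$ *low* if it is at most $a$, and *high* if it exceeds $Q(\beta)$. Let $M_-$ and $M_+$ count the low and high coordinates. They are binomial with parameters $(n,1/2)$ and $(n,\beta)$. For an integer $r\ge1$ and $t\in\mathbb R$, let

$$
\mathcal F=\mathcal G\cap\{V>t\},\qquad \mathcal F'=\mathcal G\cap\{V>t+0.9\,r\,u(\beta)\}.
$$

By convexity, replacing any $r$ low coordinates of a point of $\mathcal F$ by high values produces a point of $\mathcal F'$. We claim that, for $n_->r$ and $n_+\ge0$,

$$
\mathbb P(\mathcal F)\le\left(\frac{n_++r}{2\beta(n_--r)}\right)^r\mathbb P(\mathcal F')+\mathbb P(M_-<n_-)+\mathbb P(M_+>n_+). \tag{6}
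$$

Let $\mathcal F_0=\mathcal F\cap\{M_-\ge n_-,\,M_+\le n_+\}$. Fix $J'\subset J$ with $|J'|=r$, and condition on the coordinates outside $J'$. If some low completion lies in $\mathcal F_0$, then every high completion lies in $\mathcal F'$ and has $M_+\le n_++r$. Thus

$$
\mathbb P(\mathcal F_0,\ \text{low on }J')\le(2\beta)^{-r}\,\mathbb P(\mathcal F',\ M_+\le n_++r,\ \text{high on }J').
$$

Sum over $J'$. On the left, each point of $\mathcal F_0$ is counted at least $(n_--r)^r/r!$ times. On the right, each point of $\mathcal F'$ is counted at most $(n_++r)^r/r!$ times. This proves (6). The same proof applies with $\log A$ in place of $V$.

We need two cases of (6). First take $r=2$ and $n_-=n/4+2$. Take $n_+=8$ if $\beta\le m^{-2}$, and $n_+=e^2n\beta+9\log m$ otherwise. The union bound in the first case, and the Chernoff bound in the second, give $\mathbb P(M_+>n_+)\le m^{-9}$. Also $\mathbb P(M_-<n_-)\le e^{-cn}$. Hence

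$$
H(t)\le C\gamma(\beta)H(t+1.8u(\beta))+m^{-8},\qquad
\gamma(\beta)=\begin{cases}(m\beta)^{-2},&\beta\le m^{-2},\\ 1+(m\beta)^{-2}\log^2m,&\beta>m^{-2}.\end{cases} \tag{7}
$$

Next take $\beta=1/4$. For $\pi\in[m^{-7},1]$, put $x=\sqrt{n\log(e/\pi)}$, $n_-=n/2-x$ and $n_+=n/4+x$, and suppose that $1\le r\le x$. By Hoeffding's inequality, the last two terms of (6) sum to at most $\pi/2$. With $y=(x+r)/n\le1/4$, the fraction in (6) equals $(1+4y)/(1-2y)\le e^{8y}$. So $\mathbb P(\mathcal F)\ge\pi$ implies

$$
\mathbb P(\mathcal F)\le\Theta(\pi,r)\,\mathbb P(\mathcal F'),\qquad \Theta(\pi,r):=2\exp\left(16r\sqrt{\log(e/\pi)/n}\right). \tag{8}
$$

We will use the two admissible pairs

$$
\pi_1=\frac p{10},\quad r_1=\left\lfloor\sqrt{\frac n{\log(e/\pi_1)}}\right\rfloor,\qquad
\pi_2=\min\{pm^4,1\},\quad r_2=\left\lfloor\frac{\sqrt{n\log(e/\pi_2)}}{32}\right\rfloor.
$$

They satisfy $\Theta(\pi_1,r_1)\le C$ and $\Theta(\pi_2,r_2)\le4/\sqrt{\pi_2}\le4m$.

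*Step 3: the tail of $V$ is controlled by $D$.* Apply (8) to $\mathcal F=\mathcal G\cap\{\log A>0\}$ with the pair $(\pi_1,r_1)$. We obtain $\mathbb P(\log A>0.9r_1\ell)\ge cp$. Since $Y\ge\log A$ and $\mathbb E[Y]\le3p$, it follows that $\ell\le C/r_1\le1/16$.

Let $\chi$ be the tent function that vanishes outside $(a,a+9\ell)$ and has its peak, of height $1$, at $a+\ell$. Then

$$
\mathbb E[\chi(\xi_1)(\psi(\xi_1)-2)]=\mathbb E[\chi'(\xi_1)]-2\mathbb E[\chi(\xi_1)]\ge\frac1{4\ell}-\frac1{32\ell}-1\ge\frac1{8\ell}.
$$

The Cauchy-Schwarz inequality yields $\mathbb E[(\psi(\xi_1)-2)^2;\,\xi_1>a]\ge1/(32\ell^2)$. On $\{\xi_1>a,\,V>t\}$ we have $Y>t$. By independence,

$$
H(t)\le32\ell^2D/t^2,\qquad t>0. \tag{9}
$$

*Step 4: delaying the first return.* We claim that, for $U>0$ and $t\in\mathbb R$,

$$
\mathbb P(\mathcal G,\ \xi_1-a\le U,\ \log A>t)\le CH(t-1280U/m)+Cm^{-8}. \tag{10}
$$

Let $u_0=u(m^{-1/2})$. Outside an event of probability $m^{-8}$, some $j\in\{2,\dots,17\}$ has $\xi_j\le a+u_0$. Consider a point of the event in (10).

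If $\xi_1\le a+u_0$, then $V>t-u_0$. If instead $\xi_j\le a+u_0<\xi_1$, let $\eta^{(j)}$ be $\eta$ with $\xi_j$ replaced by $\xi_1$. This raises a coordinate, so $\eta^{(j)}\in\mathcal G$. By convexity,

$$
\begin{aligned}
V(\eta^{(j)})&\ge V(\eta)+w_j(\xi_1-\xi_j)\\
&=\log A-(1-w_j)(\xi_1-a)-w_j(\xi_j-a)>t-1280U/m-u_0.
\end{aligned}
$$

For each fixed $j$, the vector $\eta^{(j)}$ has the law of $\eta$. A union bound shows that the left side of (10) is at most $17H(t-1280U/m-u_0)+m^{-8}$. Applying (7) with $\beta=m^{-1/2}$ proves (10).

*Step 5: small and large first returns.* Put $U_r=mr\ell/3200$ and

$$
\mathcal B(\pi,r)=\{\beta:h(\beta)\ge\pi,\ u(\beta)\le U_r\},\qquad
\mathcal C(\pi,r)=\{\beta:h(\beta)\le\pi,\ u(\beta)>U_r\}.
$$

Let $(\pi,r)$ be admissible in (8). On $\mathcal B(\pi,r)$ we then have $h(\beta)\le\Theta(\pi,r)H(0.9r\ell-u(\beta))$. Integrate over $\beta$, apply (10) with $U=U_r$ and $t=0.9r\ell$, and use (9) at $r\ell/2$. This gives

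$$
\int_{\mathcal B(\pi,r)}h\le C\,\Theta(\pi,r)\left(\frac D{r^2}+m^{-8}\right). \tag{11}
$$

Now let $\pi\in(0,1]$ and $r\ge1$ be arbitrary. On $\mathcal C(\pi,r)$ we have $u(\beta)>\ell$, so $\beta<1/4$. By (7) and (9),

$$
h(\beta)\le C\gamma(\beta)H(0.8U_r)+m^{-8}\le\gamma(\beta)\Delta+m^{-8},\qquad \Delta:=\frac{CD}{(mr)^2}.
$$

Since

$$
\int_0^\infty\min\left\{\pi,\frac{\Delta}{(m\beta)^2}\right\}d\beta=\frac{2\sqrt{\pi\Delta}}m
\qquad\text{and}\qquad
\int_{m^{-2}}^1\gamma(\beta)\,d\beta\le1+\log^2m,
$$

we obtain

$$
\int_{\mathcal C(\pi,r)}h\le C\left(\frac{\sqrt{\pi D}}{m^2r}+\frac D{r^2}\right)+m^{-8}. \tag{12}
$$

*Step 6: conclusion.* The set $\{h\ge\pi_2\}$ is covered by $\mathcal B(\pi_2,r_2)$ and $\mathcal C(1,r_2)$. The set $\{\pi_1\le h<\pi_2\}$ is covered by $\mathcal B(\pi_1,r_1)$ and $\mathcal C(\pi_2,r_1)$. The set $\{h<\pi_1\}$ contributes at most $0.1p$ to (5). The error terms in (11) and (12) total at most $Cm^{-7}\le0.1p$. Therefore

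$$
0.6p\le C\left(\frac D{r_1^2}+\frac{\sqrt{\pi_2D}}{m^2r_1}+\frac D{\sqrt{\pi_2}\,r_2^2}+\frac{\sqrt D}{m^2r_2}\right).
$$

One of the four terms is at least $cp$, so

$$
\frac Dp\ge c\min\left\{r_1^2,\ \frac{pm^4r_1^2}{\pi_2},\ \sqrt{\pi_2}\,r_2^2,\ pm^4r_2^2\right\}\ge c\min\{r_1^2,\ \pi_2r_2^2\}.
$$

Here $r_1^2\ge c\Psi_1$. If $pm^4\le1$, then $\pi_2r_2^2\ge c\Psi_2$. Otherwise, $\pi_2r_2^2\ge cm\ge c\Psi_1$. Thus $D\ge cp\Psi$, and (3) is proved.

Finally, let $m\ge2$ and $p\le1/2$. Proposition 1 gives $\mathrm{Var}(L)\ge\mathrm{Var}(I)\ge p(1-p)\ge p/2$. Together with (3), this yields $\mathrm{Var}(L)\ge cp(1+\Psi)$. The matching upper bound follows from Lemma 3, since $\Psi=\Psi_1$ when $p>m^{-4}$. $\square$

**Proof of Proposition 3.** *(i)* Suppose that $C_0\ge2$, $m\ge C_0^2$ and $p\ge C_0/(m^5\log m)$. Monotonicity in $p$ gives

$$
\Psi\ge\min\{m/(7\log m),\ C_0/2\}.
$$

For large $C_0$ and $m_0$, the last term of (3) is therefore positive. This proves the strict inequality when $\delta\le3$. When $\delta>3$, we have $\kappa>3/4$, and Proposition 1 applies.

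To see that $4$ is optimal, let $\xi_1$ be normal with mean $-\sigma^2/2$ and variance $\sigma^2$. Choose $S_0$ so that the exercise probability is $p$. Under the law tilted by $e^{2\xi_1}$, the score has mean $2$ and variance $\sigma^{-2}$. Hence $D\le\mathbb E[A^2]/\sigma^2$. Moreover,

$$
\mathbb E[A^2]\ge e^{\sigma^2}(\mathbb E[A])^2\ge e^{\sigma^2}p^2,\qquad
\mathrm{Var}(I)\ge\mathbb E[A^2]-1-(\mathbb E[A])^2.
$$

As $\sigma\to\infty$, the right side of (2) is thus $o(\mathrm{Var}(I))$, and the variance ratio tends to $4$.

*(ii)* Proposition 1 gives $\rho_m(p)\ge1$. Suppose that $p\le\theta/(m^5\log m)$ with $0<\theta\le1$ and $m\ge2$. Then $p\le\min\{\theta,m^{-4}\}$ and

$$
\Psi_2\le\frac{\theta\log(m^3/\theta)}{\log m}\le\theta\,(3+2\log(1/\theta)).
$$

Lemma 3(ii), applied with $\varepsilon/2$, gives

$$
\rho_m(p)\le\frac{1+\varepsilon/2+C_{\varepsilon/2}\,\theta\,(3+2\log(1/\theta))}{1-p}.
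$$

This is at most $1+\varepsilon$ once $\theta=c_\varepsilon$ is small enough. All the examples used in this proof are Lévy models, which proves the last assertion. $\square$
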